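\documentclass[11pt,a4paper]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newenvironment{proof}[1][Proof]{\noindent{\bf #1:}}{\hfill\rule{1.5mm}{3mm}\vspace{0.1in}}

\newcommand{\cut}{\mathit{cut}}
\newcommand{\Cong}{\mathit{Cong}}

\begin{document}
\title{Online routing with congestion logarithmic in the effective
  resistance, and a sharper mistake bound for graph labeling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle\thispagestyle{empty}

\begin{abstract}
Fakcharoenphol and Kijsirikul used online routing to predict the
labels of an $n$-vertex graph with $O(\log n)$ mistakes per cut edge,
and asked how the congestion of such a routing is related to effective
resistance.  We give a tight answer for routes that may be split or
randomized: congestion $O(\log(1+R_G))$ is achievable, where $R_G<n$
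is the largest effective resistance in the graph.  More precisely, an
edge of effective resistance $R_e$ carries $O(R_e\log(1+R_G/R_e))$.
The sum of this quantity over the cut edges bounds the mistakes of a
deterministic polynomial-time predictor, for any number of labels.
This improves at once the routing bound, the perceptron bound, and the
$O(R_e\log n)$ mistakes per cut edge given by random spanning trees.

These results come from a general routing theorem.  Give each edge a
capacity $\kappa_e$ and a price $p_e\le1$.  If every vertex, taken
alone, can send a unit flow of cost at most one to a root, then every
request sequence can be routed online with congestion
$O(\kappa_e\log(2/p_e))$.  The theorem also gives constant congestion
on the square grid, and congestion within a factor $O(\log\log n)$ of
the best possible on every graph.
\end{abstract}

\section{Introduction}

We study a prediction game on a known connected graph $G=(V,E)$ with
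$n\ge2$ vertices and $m$ edges.  An adversary holds a labeling $\ell$
of $V$ and presents distinct vertices $v_1,v_2,\ldots$.  In round $t$
the algorithm guesses $\ell(v_t)$ and is then told its value.  We
count the wrong guesses after the first round and compare their number
with $\Phi=|\cut(\ell)|$, where
$\cut(\ell)=\{uv\in E:\ell(u)\ne\ell(v)\}$.  We write $R_e$ for the
effective resistance between the ends of an edge $e$, and $R_G$ for
the largest effective resistance between two vertices.  Parallel edges
are allowed, and $\log$ is to base~2.

The known bounds that are linear in the cut size fall into two
families.  The perceptron of Herbster, Pontil, and
Wainer~\cite{HPW05,HP06} makes $O(\Phi R_G)$ mistakes, and
Herbster~\cite{H08} refined this for clustered graphs.  These bounds
do not involve $n$, but they are linear in the resistance.  Methods
based on spanning trees, due to Fakcharoenphol and
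Kijsirikul~\cite{FK08} and to Herbster, Lever, and
Pontil~\cite{HLP08}, make $O(\Phi\log n)$ mistakes.  Cesa-Bianchi,
Gentile, Vitale, and Zappella~\cite{CGVZ13} reduced this to
$O(\sum_{e\in\cut(\ell)}R_e\log n)$ in expectation by drawing the tree
at random.  These bounds tolerate high resistance, but keep the factor
$\log n$ when the resistance is low.  Section~\ref{sect:comparison}
returns to these and other results.

We build on the approach of~\cite{FK08}, which uses a routing problem
of Awerbuch and Azar~\cite{AA95}.  Requests $v_1,v_2,\ldots\in V$
arrive online, and each request after the first must at once send one
unit of flow to earlier requests.  A {\em single-path} algorithm
answers with a path.  A {\em splittable} algorithm answers,
deterministically, with a probability distribution on paths, which may
end at different earlier requests.  The {\em congestion} $\Cong(e)$ is
the sum, over all rounds, of the probability that the path contains
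$e$.  Single-path congestion $O(\log n)$ is achievable on every
graph~\cite{AA95,CF05}, and it is shown in~\cite{FK08} that congestion
$\alpha$ yields at most $\alpha\Phi$ mistakes.  That paper closes by
asking for a connection between congestion and effective resistance,
and for a way to obtain bounds below $\Phi$ from routing.

Section~\ref{sect:reduction} adapts the reduction of~\cite{FK08} to
splittable routing, and Section~\ref{sect:routing} proves our general
routing theorem.  In Section~\ref{sect:mistake-bound} we apply it to
electrical flows and obtain
\[
\Cong(e)=O\bigl(R_e\log(1+R_G/R_e)\bigr),
\]
together with a deterministic predictor whose number of mistakes is
\begin{equation}\label{eq:headline}
O\Bigl(\sum_{e\in\cut(\ell)}R_e\log\Bigl(1+\frac{R_G}{R_e}\Bigr)\Bigr)
\;\le\; O\bigl(\log(1+R_G)\bigr)\cdot|\cut(\ell)|.
\end{equation}
Both bounds are tight as functions of the resistances, and the
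coefficient of $|\cut(\ell)|$ tends to zero with $R_G$.  The
congestion bound also holds in expectation for a randomized
single-path algorithm.  For deterministic single-path routing we prove
less: the congestion is $o(\log n)$ on simple graphs with
$R_G=n^{o(1)}$.

All our upper bounds hold for an arbitrary set of labels, and all
hidden constants are absolute.

\section{Reduction to splittable routing}
\label{sect:reduction}

Let $A$ be a splittable routing algorithm.  To predict the label of
$v_t$, we pass $v_t$ to $A$, let every path vote with its probability
for the label at its far end, and return a label with the largest
vote.  The analysis is the charging argument of~\cite{FK08}, with a
factor of two for the vote.

\begin{theorem}\label{thm:reduction}
If $A$ guarantees $\Cong(e)\le\alpha_e$ for each edge $e$, this
predictor makes at most $2\sum_{e\in\cut(\ell)}\alpha_e$ mistakes.
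\end{theorem}
\begin{proof}
In a round with a mistake, the correct label gets at most half of the
vote.  A path that votes for another label contains a cut edge.  So
the round adds at least $1/2$ to $\sum_{e\in\cut(\ell)}\Cong(e)$.
\end{proof}

\section{Low-congestion routing from cheap flows}
\label{sect:routing}

For a flow $f$, let $f_e\ge0$ denote the amount that it sends through
$e$, in whichever direction.  When we speak of running time, numerical
inputs are rational.

\begin{theorem}\label{thm:routing}
Fix a root $o\in V$, capacities $\kappa_e>0$, and prices
$p_e\in(0,1]$.  Suppose that each $v\ne o$ has a unit flow $f^v$ from
$v$ to $o$ such that
\begin{equation}\label{eq:hyp}
f^v_e\le\kappa_e\quad\mbox{for all }e\in E,
\qquad\mbox{and}\qquad \sum_{e\in E}p_ef^v_e\le1.
\end{equation}
Then there is a polynomial-time splittable routing algorithm that
guarantees
\[
\Cong(e)=O\bigl(\kappa_e\log(2/p_e)\bigr)
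\]
for every edge $e$ and every request sequence.
\end{theorem}

The flows $f^v$ need not be feasible simultaneously, and the root need
not be requested.  On a tree, the choice $\kappa_e=1$, $p_e=1/n$ gives
back the bound $O(\log n)$.

The algorithm is a mixture of trees.  A {\em Kraft tree} is a tree on
the vertex set $V$, not necessarily a subgraph of $G$, with positive
integer edge weights $w$ such that $\sum 2^{-w}\le1$ along the path
from any vertex to $o$.  We first route on a Kraft tree.  We then find
a cheap Kraft tree for any given edge lengths, which is the main step.
Finally we mix these trees.

\subsection{Routing on a Kraft tree}

The next lemma is a weighted form of the result for trees
in~\cite{AA95,CF05}.  It treats branch points like requests, as the
tree predictor of~\cite{CGV09} does.

\begin{lemma}\label{lem:tree-routing}
On a Kraft tree, each request after the first can be joined online to
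an earlier request by a walk, so that an edge of weight $w$ is
traversed at most $7w$ times in total.
\end{lemma}
\begin{proof}
Give an edge of weight $w$ the length $2^{-w}$, so that every path has
length at most 2.  Let $H$ be the smallest subtree containing the
requests so far.  The requests and the vertices of degree at least 3
in $H$ are {\em marked}.  They divide $H$ into paths, called {\em
segments}.  Each marked vertex stores a {\em tail}, which is a walk
from it to a request.  The first request has the empty tail.

When $v$ arrives, let $Q$ be the path from $v$ to the nearest vertex
$u$ of $H$.  If $u$ is marked, put $u'=u$.  Otherwise let $u'$ be a
nearer end of the segment containing $u$.  Let $P$ be the path from
$u$ to $u'$.  We route $v$ along $Q$, then $P$, then the tail of $u'$.
Afterwards the tail of $u'$ is replaced by the reverse of $QP$, the
tail of $u$ is the reverse of $Q$, and the tail of $v$ is empty.

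Every tail is used at most once.  Hence the path $Q$ of a round is
traversed at most three times over the whole run, and the path $P$ at
most twice.  An edge of weight $w$ belongs to $Q$ only in the round in
which it enters $H$.  From then on its segment never grows, and the
length of that segment is at least halved whenever the edge belongs to
$P$.  This happens at most $w+1$ times.  The total is at most
$3+2(w+1)\le7w$.
\end{proof}

\subsection{A Kraft tree for given edge lengths}

\begin{lemma}\label{lem:one-tree}
Assume~(\ref{eq:hyp}).  Given lengths $x_e>0$ with shortest-path
metric $d$, one can find in polynomial time a Kraft tree $T$ with
\[
\sum_{uv\in T}w_{uv}\,d(u,v)\le C_0\sum_{e\in E}\kappa_ex_e\log(2/p_e),
\]
where $C_0$ is an absolute constant.
\end{lemma}

The proof takes up this subsection.  We build $T$ from layers of light
approximate shortest-path trees, as is done in buy-at-bulk network
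design (see, e.g.,~\cite{GP12}).  The new ingredient is the choice of
layers.  A layer that spans about $W$ distance scales gets weight
$O(W)$, and a vertex may join it only if its flow pays $2^{-\Omega(W)}$
near those scales.  A path to the root then meets a narrow layer only
where the flow of its starting vertex is expensive, and this gives the
Kraft condition.

\paragraph{Scales.}
Put $\beta=16$.  Rescale the lengths so that all $x_e\ge1$, and
multiply all prices by $\beta^{-7}$.  The latter changes $\log(2/p_e)$
by at most a constant factor, and gives
$\sum_ep_ef^v_e\le\beta^{-7}$.  For $e\in E$, $v\ne o$, and integers
$j$, define
\[
L_e=\lceil\log_\beta(x_e/p_e)\rceil,\qquad
\eta_v(j)=\sum_e p_ef^v_e\,\beta^{-|j-L_e|}.
\]
Then $x_e\le p_e\beta^{L_e}$, and
\begin{equation}\label{eq:eta}
0<\eta_v(j)\le\beta^{-7},\qquad \sum_j\eta_v(j)\le1,\qquad
\eta_v(i)\le\beta^{|i-j|}\eta_v(j).
\end{equation}
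For $j\ge1$, let $W_j$ be the largest power of two dividing $j$, and
let $s_j=\beta^{j-4W_j}$.  Call $v\ne o$ {\em eligible at $j$} if
$\eta_v(j)\le\beta^{-7W_j}$.  For odd $j$, every $v\ne o$ is eligible.

\paragraph{Layers.}
Take the least integer $J\ge\max_eL_e$ with
$\beta^{3J/7}>\max_vd(v,o)$.  Give $o$ rank $\infty$.  For
$j=J,J-1,\ldots,1$, scan the unranked vertices that are eligible at
$j$, and give a vertex rank $j$ if it is at distance at least $s_j$
from all vertices ranked so far.  Since $s_1<1$, every vertex gets a
rank.  Let $A_j$ be the set of vertices of rank $j$, and $S_j$ the set
of vertices of rank greater than $j$.  For every $j\ge1$:
\begin{itemize}
\item[(a)] each vertex of $A_j$ is at distance at least $s_j$ from
  every other vertex of $A_j\cup S_j$;
\item[(b)] each vertex eligible at $j$ is within distance $s_j$ of
  $A_j\cup S_j$.
\end{itemize}
Only (b) for $j>J$ needs an argument.  In that range
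$\eta_v(j)\ge\beta^{-j}\sum_ef^v_ex_e\ge\beta^{-j}$.  So eligibility
forces $7W_j\le j$, and then $s_j\ge\beta^{3j/7}>d(v,o)$.

\begin{lemma}\label{lem:near}
For all $v\ne o$ and $i\ge1$, we have
$d(v,S_i)\le\beta^i\eta_v(i)^{1/9}\le\beta^i$.
\end{lemma}
\begin{proof}
Let $W$ be the largest number in $\{1,2,4,\ldots\}$ with
$\eta_v(i)\le\beta^{-9W}$, or $W=1$ if there is none.  In both cases
$\eta_v(i)>\beta^{-18W}$.  Choose an odd multiple $j$ of $W$ with
$i<j\le i+2W$, so that $W_j=W$.  The vertex $v$ is eligible at $j$:
this is automatic if $W=1$, and otherwise
$\eta_v(j)\le\beta^{2W}\eta_v(i)\le\beta^{-7W}$.  Since
$A_j\cup S_j\subseteq S_i$, property (b) gives
$d(v,S_i)\le s_j\le\beta^{i-2W}\le\beta^i\eta_v(i)^{1/9}$.
\end{proof}

\paragraph{The tree.}
We use a theorem of Khuller, Raghavachari, and Young~\cite{KRY95}: in
a connected rooted graph with nonnegative edge lengths, one can find
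in polynomial time a spanning tree whose length is at most three times
that of a minimum spanning tree, and in which every distance to the
root is at most twice the distance in the graph.

For nonempty $A_j$, let $K_j$ be the complete graph on $A_j\cup\{*\}$
in which $ab$ has length $d(a,b)$ and $a*$ has length $d(a,S_j)$.  Let
$M_j$ be the length of its minimum spanning tree, with $M_j=0$ if
$A_j$ is empty.  Apply the theorem to $K_j$ with root $*$, and replace
each tree edge $a*$ by an edge from $a$ to a nearest vertex of $S_j$.
This gives a forest $F_j$ of length at most $3M_j$, in which each
$a\in A_j$ reaches $S_j$ by a path of length at most $2d(a,S_j)$.  The
union of these forests is a tree $T$ on $V$.  We give the edges of
$F_j$ the weight $200W_j$.

\begin{lemma}\label{lem:kraft}
$T$ is a Kraft tree.
\end{lemma}
\begin{proof}
Fix $v\ne o$.  Let $j_1<j_2<\cdots$ be the finite ranks met by the
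path from $v$ to $o$, and let $a_k$ be its first vertex of rank $j_k$,
so that $a_1=v$.  Put
\[
d_k=d(a_k,S_{j_k}),\qquad B_k=\beta^{j_k}\eta_v(j_k)^{1/9}.
\]
The part of the path in $F_{j_k}$ has length at most $2d_k$.  The
triangle inequality and Lemma~\ref{lem:near} therefore give
$d_k\le B_k+2\sum_{i<k}d_i$.  By~(\ref{eq:eta}), for $i<k$ we have
$B_i\le\beta^{-8(j_k-j_i)/9}B_k\le8^{-(k-i)}B_k$.  It follows by
induction that $d_k\le2B_k$, because $1+4/7\le2$.

Write $j=j_k$.  By (a), $s_j\le d_k\le2B_k$.  Hence
$\beta^{-4W_j}\le2\eta_v(j)^{1/9}$, and so
$\beta^{-45W_j}\le\eta_v(j)$.  Every edge of $F_j$ has length at least
$s_j$, and $d_k\le\beta^j$ by Lemma~\ref{lem:near}.  So the path has
at most $2\beta^j/s_j\le\beta^{5W_j}$ edges in $F_j$.  Each has
$2^{-w}=\beta^{-50W_j}$, and together they contribute at most
$\eta_v(j)$.  The sum over $k$ is at most 1 by~(\ref{eq:eta}).
\end{proof}

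\paragraph{The cost.}
It remains to bound $\sum_jW_jM_j$.  View each edge $e$ of $G$ as a
line segment of length $x_e$, extend $d$ to all points of these
segments, and write $|\cdot|$ for the length of a set of points.  Let
\[
Z_j=\{z:\ d(z,a)<d(a,S_j)/2\ \mbox{ for some }a\in A_j\}.
\]
We charge $M_j$ to $Z_j$ by growing moats, in the manner
of~\cite{GW95}.

\begin{lemma}\label{lem:moats}
$\displaystyle M_j\le4\sum_{e:\,L_e\ge j+W_j}\kappa_e\,|e\cap Z_j|$.
\end{lemma}
\begin{proof}
For $r>0$, keep the edges of $K_j$ of length at most $2r$, and call
the components that do not contain $*$ the {\em $r$-clusters}.  Fix an
order on $A_j$, and call the first vertex of a cluster its leader.
Components only merge as $r$ grows.  So each $a\in A_j$ is a leader
exactly for $r$ below some value $r_a$, and $r_a\ge s_j/2$ by (a).
Kruskal's algorithm shows that $M_j$ is twice the integral over $r$ of
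the number of $r$-clusters.  That is, $M_j=2\sum_ar_a$.

Let $Y_a$ be the set of points $z$ such that $d(z,Q)=r$ for some
$r\in(0,r_a)$, where $Q$ is the $r$-cluster led by $a$.  This set is a
finite union of intervals.  Every vertex of $(A_j\setminus Q)\cup S_j$
is more than $2r$ away from $Q$.  Hence such a point $z$ lies in
$Z_j$, it has $d(z,A_j)=r$, and its nearest vertices in $A_j$ belong
to $Q$.  In particular $z$ determines $r$ and $Q$, so the sets $Y_a$
are disjoint.

Along any path from $a$ to $o$, and for each $r\in(0,r_a)$, the
distance to the $r$-cluster of $a$ passes through the value $r$.  So
the 1-Lipschitz function $d(\cdot,A_j)$ maps the part of the path
inside $Y_a$ onto $(0,r_a)$, and this part has length at least $r_a$.
Decomposing $f^a$ into paths and cycles, we get
\[
r_a\le\sum_ef^a_e\,|e\cap Y_a|.
\]
If $L_e<j+W_j$, then $L_e\le j+2W_j-|j-L_e|$.  As $a$ is eligible at
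$j$, such edges contribute at most
\[
\sum_{e:\,L_e<j+W_j}f^a_ep_e\beta^{L_e}
\le\beta^{j+2W_j}\eta_a(j)\le\beta^{j-5W_j}\le s_j/16\le r_a/2.
\]
Therefore $r_a\le2\sum_{e:\,L_e\ge j+W_j}\kappa_e|e\cap Y_a|$.
Summing over $a$ proves the lemma.
\end{proof}

A point may be charged by many layers.  The next lemma shows that
their widths add up to no more than a constant times the number of
scales involved.

\begin{lemma}\label{lem:overlap}
Fix a point $z$.  Every real number lies in
$I_j=[\,j+W_j/2,\ j+W_j\,]$ for at most nine of the indices $j$ with
$z\in Z_j$.
\end{lemma}
\begin{proof}
Consider the indices with $z\in Z_j$ whose intervals contain a given
number.  Let $i$ be the least of them and let $j$ be any other, so
that $i<j\le i+W_i$.  Since $z\in Z_j$, property (a) gives
$d(z,S_j)\ge s_j/2$.  Since $z\in Z_i$, some $a\in A_i$ has
$d(z,a)<d(a,S_i)/2\le d(a,S_j)/2$.  This vertex is eligible at $i$, so
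$\eta_a(j)\le\beta^{-6W_i}$ by~(\ref{eq:eta}).  Lemma~\ref{lem:near}
now gives
\[
\tfrac12\beta^{j-4W_j}\le d(z,S_j)\le\tfrac32d(a,S_j)
\le\tfrac32\beta^{j-2W_i/3}.
\]
Thus $2W_i/3\le4W_j+1\le5W_j$, and $W_j\ge W_i/8$.  All the indices
under consideration are therefore integer multiples of $W_i/8$ in
$[i,i+W_i]$, and there are nine such multiples.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:one-tree}]
Let $z$ be an interior point of an edge $e$, at distance $\tau(z)$
from the nearer end of $e$.  If $z\in Z_j$, then $z$ is within
$\beta^j$ of a vertex by Lemma~\ref{lem:near}, so
$j\ge\log_\beta\tau(z)$.  If also $j+W_j\le L_e$, then
$I_j\subseteq[\log_\beta\tau(z),L_e]$.  By Lemma~\ref{lem:overlap},
the sum of $W_j$ over these indices is at most
$18(L_e-\log_\beta\tau(z))$.  The average of $\log_\beta(x_e/\tau(z))$
over $e$ is $(1+\ln2)/\ln\beta<1$.  Lemma~\ref{lem:moats} then gives
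\[
\sum_jW_jM_j
\le72\sum_e\kappa_e\int_e\bigl(L_e-\log_\beta\tau(z)\bigr)\,dz
\le72\sum_e\kappa_ex_e\bigl(\log_\beta(1/p_e)+2\bigr).
\]
The weighted length of $T$ is at most $600\sum_jW_jM_j$, and $T$ is a
Kraft tree by Lemma~\ref{lem:kraft}.  The flows can be found by linear
programming, and $J$ is polynomial in the input length, so the
construction takes polynomial time.
\end{proof}

\subsection{Mixing the trees}

The passage from one tree for each length function to a mixture with
low congestion follows R\"acke~\cite{R08}.  We use the step sizes of
Garg and K\"onemann~\cite{GK07}.

\medskip
\begin{proof}[Proof of Theorem~\ref{thm:routing}]
Put $b_e=\kappa_e\lceil\log(2/p_e)\rceil$, and start with $y_e=1$ for
all $e$.  For $i=1,\ldots,m\lceil2\log(2m)\rceil$, do the following.
Apply Lemma~\ref{lem:one-tree} with $x_e=y_e/b_e$ to get a tree $T_i$,
and map each of its edges to a shortest path in $G$.  Let
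$a_{i,e}b_e$ be the total weight of the tree edges whose paths contain
$e$.  The lemma says that $\sum_ey_ea_{i,e}\le C_0\sum_ey_e$.  Put
$\lambda_i=1/\max_ea_{i,e}$, and multiply each $y_e$ by
$1+\lambda_ia_{i,e}$.  All numbers keep polynomial bit length.

Let $\Lambda=\sum_i\lambda_i$ and $D=\max_e\sum_i\lambda_ia_{i,e}$.
Each iteration adds 1 to the sum for some edge, so $D\ge2\log(2m)$.
Since $1+t\ge2^t$ on $[0,1]$, at the end we have
\[
2^D\le\sum_ey_e\le m\exp(C_0\Lambda),
\]
and hence $D\le3C_0\Lambda$.

Run the algorithm of Lemma~\ref{lem:tree-routing} on every $T_i$.  Map
its walks to $G$, shorten them to simple paths, and give the path from
$T_i$ probability $\lambda_i/\Lambda$.  Then
$\Cong(e)\le7b_eD/\Lambda\le21C_0b_e$.
\end{proof}

One can instead draw a single tree at the start.  This gives a
randomized single-path algorithm with the same bound on the expected
congestion of each edge.  The bound holds even if the requests depend
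on the drawn tree, since Lemma~\ref{lem:tree-routing} covers all
sequences.

\section{Congestion and mistake bounds}
\label{sect:mistake-bound}

In applying Theorem~\ref{thm:routing} we may replace an edge by
several parallel copies with different capacities and prices.  Its
congestion is then the sum over the copies.

\subsection{Bounds in terms of effective resistance}

\begin{theorem}\label{thm:resistance}
Every connected graph $G$ has a polynomial-time splittable routing
algorithm with
\[
\Cong(e)=O\bigl(R_e\log(1+R_G/R_e)\bigr)=O\bigl(\log(1+R_G)\bigr).
\]
More generally, suppose that every vertex is within effective
resistance $\rho>0$ of some vertex of a set $X$, and form $G_X$ by
joining a new vertex $o$ to each vertex of $X$.  Then $G_X$ has such
an algorithm with congestion $O(1)$ on each new edge and
$O(R_e\log(1+\rho/R_e))$ on each $e\in E$, where resistances are
measured in $G$.
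\end{theorem}
\begin{proof}
We begin with the general statement.  For $v\in V$, let $f$ be the
unit electrical flow in $G$ from $v$ to a vertex $u\in X$ within
resistance $\rho$ (the zero flow if $v\in X$).  We use standard facts
about such flows~\cite{LP16}.  The energy satisfies
$\sum_ef_e^2\le\rho$, and $f_e\le1$.  All potentials lie between those
of $v$ and $u$, so $f_e\le\rho$.  By reciprocity, $f_e$ equals the
absolute voltage between $v$ and $u$ when a unit current passes
between the ends of $e$, so also $f_e\le R_e$.

Put $r_e=\min(R_e,\rho)$ and $q^*=\lceil\log m\rceil$.  Replace $e$ by
copies $q=0,\ldots,q^*$, where copy $q$ has capacity $2^{-q}r_e$ and
price $2^{-q}r_e/(4\rho)$.  Give the new edges capacity 1 and price
$1/4$.  Send $f_e$ through the last copy whose capacity is at least
$f_e$, and send one unit from $u$ to $o$.  If the copy used has
$q<q^*$, its price is at most $f_e/(2\rho)$, so these copies cost at
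most $1/2$ in total.  The copies with $q=q^*$ cost at most $1/4$, and
so does the edge $uo$.  Thus~(\ref{eq:hyp}) holds.  The congestion on
$e$ is at most a constant times
\[
\sum_{q\ge0}2^{-q}r_e\bigl(q+3+\log(\rho/r_e)\bigr)
=O\bigl(r_e\log(2\rho/r_e)\bigr)=O\bigl(R_e\log(1+\rho/R_e)\bigr).
\]
When $\rho<R_e$, the last step uses $t\le\log(1+t)$ for $t\in[0,1]$.

For the first statement, take $|X|=1$ and $\rho=R_G$.  Then $o$ is a
leaf, and no simple path between vertices of $V$ visits it.  Finally,
$t\log(1+\rho/t)$ increases with $t$, and $R_e\le1$.
\end{proof}

Following Herbster~\cite{H08}, let ${\mathcal N}(G,\rho)$ be the least
number of sets of resistance diameter at most $\rho$ that cover $V$.
Our mistake bound is as follows; the choice $\rho=R_G$
gives~(\ref{eq:headline}) up to an additive constant, which
Theorems~\ref{thm:reduction} and~\ref{thm:resistance} avoid if they
are applied directly.

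\begin{theorem}\label{thm:mistakes}
There is a deterministic polynomial-time prediction algorithm that, on
every connected graph, every labeling with any set of labels, and
every query sequence, makes
\[
O\Bigl(\ \inf_{\rho>0}\Bigl[\,{\mathcal N}(G,\rho)+
\sum_{e\in\cut(\ell)}R_e\log\Bigl(1+\frac{\rho}{R_e}\Bigr)\Bigr]\Bigr)
\]
mistakes.
\end{theorem}
\begin{proof}
Order the vertices by farthest-point traversal~\cite{G85} with respect
to effective resistance.  For $1\le k<n$, let $X_k$ consist of the
first $k$ vertices, and let $\rho_k$ be the largest resistance from a
vertex to its nearest member of $X_k$.  The first $k+1$ vertices have
pairwise resistances at least $\rho_k$.  So ${\mathcal N}(G,\rho)=k$
implies $\rho_k\le\rho$.

Give $o$ an arbitrary label; it is never queried.
Theorems~\ref{thm:reduction} and~\ref{thm:resistance}, applied to
$G_{X_k}$, give a predictor that makes
\[
m_k=O\Bigl(k+\sum_{e\in\cut(\ell)}R_e\log(1+\rho_k/R_e)\Bigr)
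\]
mistakes.  Combine these predictors by weighted majority~\cite{LW94}.
The $k$th starts with weight $2^{-k}$, a predictor's weight is halved
whenever it errs, and we return a label of largest total weight.  Each
of our $M$ mistakes multiplies the total weight by at most $3/4$.
Hence $2^{-k-m_k}\le(3/4)^M$, that is, $M=O(k+m_k)$ for every $k<n$.
Take $k={\mathcal N}(G,\rho)$.  If this number is $n$, the bound is
trivial.
\end{proof}

Both theorems extend to graphs with conductances $c_e$, with the term
for $e$ multiplied by $c_e$.  Indeed, then $f_e\le c_er_e$ and
$\sum_ef_e^2/c_e\le\rho$, so it suffices to multiply the capacities of
the copies of $e$ by $c_e$.

The dependence on the resistances cannot be improved.  For positive
integers $t,s,k$, take $t$ paths of $s$ edges that share one end, and
replace every edge by $k$ parallel edges.  Then $R_e=1/k$ and
$s/k\le R_G\le2s/k$.  The adversary presents the common end first.  On
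each path there are then $s+1$ binary labelings with at most one
change of label, and a binary search among them forces
$\lfloor\log(s+1)\rfloor$ mistakes.  This gives
$t\lfloor\log(s+1)\rfloor$ mistakes with $\Phi\le tk$, which
matches~(\ref{eq:headline}).  Random answers force half as many in
expectation from a randomized predictor.  By
Theorem~\ref{thm:reduction}, every splittable algorithm on this graph
has worst-case congestion $\Omega(R_e\log(1+R_G/R_e))$.

For deterministic single-path routing, Raghavan's method of
pessimistic estimators~\cite{R88} gives the following.

\begin{corollary}\label{cor:single}
Let $G$ be simple and let $\alpha=\log(1+R_G)$.  There is a
deterministic polynomial-time single-path algorithm with congestion
\[
O\left(\frac{\log n}{\log(2+(\log n)/\alpha)}\right).
\]
This is $o(\log n)$ if $R_G=n^{o(1)}$, and $O(1/\varepsilon)$ if
$R_G\le n^{-\varepsilon}$.
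\end{corollary}
\begin{proof}
Simulate the algorithm of Theorem~\ref{thm:resistance}, which has
$\Cong(e)=O(\alpha)$.  Take an integer $\lambda\ge2$ within a constant
factor of $2+(\log n)/\alpha$.  Let $n_e$ count our paths through $e$,
and consider $\sum_e\lambda^{n_e}\exp(-(\lambda-1)\Cong(e))$, which
starts at $m$.  If the next path is drawn from the simulated
distribution and contains $e$ with probability $q$, the term of $e$ is
multiplied in expectation by
$(1+(\lambda-1)q)\exp(-(\lambda-1)q)\le1$.  So one of the polynomially
many paths in the support does not increase the sum.  It is enough to
pick a path that minimizes the sum to within $1/n$, which keeps the
sum below $m+1$.  Then
$n_e\ln\lambda\le\ln(m+1)+O(\lambda\alpha)=O(\log n)$.
\end{proof}

\subsection{Bounds in terms of nested cuts}

Electrical flows are not always the best input to
Theorem~\ref{thm:routing}.  Let $\partial U$ be the set of edges
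leaving $U\subseteq V$.  Let $h(k)$ be the largest number of sets in a
chain $U_1\subsetneq U_2\subsetneq\cdots$ of nonempty proper subsets
of $V$ with all $|\partial U_t|\le k$.  For $i\ge0$, put
$\gamma_i=2^{-i}\log(1+h(2^i))$.

\begin{theorem}\label{thm:chains}
There is a polynomial-time splittable algorithm with congestion
$O(\sum_i\gamma_i)$ on every edge.  Every splittable algorithm has
worst-case congestion at least $\frac14\max_i\gamma_i$.  The two
bounds differ by a factor of $O(1+\log\log n)$.
\end{theorem}
\begin{proof}
Give each edge copies with prices $2^{-q}$, for
$0\le q\le\lceil\log n\rceil+\lceil\log m\rceil+1$.  Choose capacities
$\kappa_{e,q}\ge0$ and flows satisfying~(\ref{eq:hyp}) so as to
minimize $\max_e\sum_q(q+1)\kappa_{e,q}$.  This is a linear program.
We discard the copies of capacity zero and apply
Theorem~\ref{thm:routing}.  It remains to exhibit a solution of value
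$O(\sum_i\gamma_i)$.

Let $i_0$ be the least $i\ge0$ with $h(2^i)\ge1$, so that
$\gamma_{i_0}\ge2^{-i_0}$.  For $i_0\le i\le\lceil\log m\rceil$, put
$q_i=i-i_0+1+\lceil\log h(2^i)\rceil$, and give copy $q_i$ of every
edge the capacity $2^{1-i}$.  The other copies get capacity zero.  The
value is $\sum_i2^{1-i}(q_i+1)=O(\sum_i\gamma_i)$.

For a nonempty proper subset $U$, put
$i(U)=\lceil\log|\partial U|\rceil$ and $p(U)=2^{-q_{i(U)}}$.  The
copies of price $p(U)$ that leave $U$ have total capacity at least 1.
So each $v$ has a feasible unit flow to $o$.  By linear programming
duality, its least cost is the maximum over $g:V\to\mathbb{R}$ of
\begin{equation}\label{eq:dual}
g(v)-g(o)-\sum_{e=ab}\ \sum_q
\kappa_{e,q}\bigl(|g(a)-g(b)|-2^{-q}\bigr)_+.
\end{equation}
We may assume $g(v)>g(o)$.  The sets $\{g>s\}$ with $g(o)\le s<g(v)$
form a chain.  Let $\delta_U$ be the length of the range of $s$ that
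gives the set $U$.  Then $\sum_U\delta_U=g(v)-g(o)$ and
$|g(a)-g(b)|\ge\sum_{U:\,ab\in\partial U}\delta_U$.  The function
$t\mapsto(t-p)_+$ is superadditive on $t\ge0$, so the double sum
in~(\ref{eq:dual}) is at least $\sum_U(\delta_U-p(U))_+$.
Hence~(\ref{eq:dual}) is at most
$\sum_Up(U)\le\sum_ih(2^i)2^{-q_i}\le1$, as required.

For the lower bound, take a chain of $h=h(2^i)\ge1$ sets.  Present a
vertex outside all of them, and then run a binary search among the
indicator functions of these sets and of the empty set.  This forces
$\lfloor\log(h+1)\rfloor\ge\frac12\log(h+1)$ mistakes with
$\Phi\le2^i$, and Theorem~\ref{thm:reduction} gives the claim.
Finally, $\gamma_i=0$ for $i<i_0$ and $\gamma_i\le2^{-i}\log n$ for
all $i$.  So the terms with $i>i_0+\log\log n$ add up to at most
$2\gamma_{i_0}$.
\end{proof}

For example, the $\sqrt n\times\sqrt n$ grid satisfies
$|\partial U|^2\ge\min(|U|,n-|U|)$ for all $U$~\cite{BL91}.  Hence
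$h(k)\le2k^2$.  The congestion is $O(1)$, and the predictor makes
$O(\Phi)$ mistakes.

\subsection{Comparison to previous bounds}
\label{sect:comparison}

In this subsection $G$ is simple and $\Phi\ge1$.  Comparisons are up
to constant factors; our constants are much larger than those of the
earlier algorithms.

\begin{itemize}
\item
The bound of Fakcharoenphol and Kijsirikul~\cite{FK08} is
$O(\Phi\log n)$.  Since $R_G\le n-1$, the bound~(\ref{eq:headline}) is
never larger, and it is of smaller order whenever $R_G=n^{o(1)}$.
Herbster, Lever, and Pontil~\cite{HLP08} prove
$O(\Phi+\Phi\log(1+n/\Phi))$.  Cutting a tour of a spanning tree into
pieces shows that ${\mathcal N}(G,\rho)=O(1+n/\rho)$, so this is the
case $\rho=n/\Phi$ of Theorem~\ref{thm:mistakes}.

\item
The perceptron bound~\cite{HPW05,HP06} is $O(\Phi R_G)$, and the bound
of Herbster~\cite{H08} is
\[
O\bigl({\mathcal N}(G,\rho)+\Phi\rho\bigr)
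\]
for every $\rho>0$.  Theorem~\ref{thm:mistakes} replaces the factor
$\rho$ by at most $\log(1+\rho)$.  In particular, routing matches
these algorithms on the well-connected examples where~\cite{FK08}
found it to be worse.

\item
The random spanning tree algorithm of~\cite{CGVZ13} makes
$O(\Phi_R\log n)$ mistakes in expectation, where
$\Phi_R=\sum_{e\in\cut(\ell)}R_e$ and the labeling is fixed before the
tree is drawn.  Since $R_e\ge1/n$, the bound~(\ref{eq:headline})
implies this, and it holds deterministically.  The logarithm
disappears when the cut edges have resistance comparable to $R_G$.
Their algorithm is much faster, and their analysis gives a finer
logarithmic term when $\Phi_R=n^{1-o(1)}$, which we do not claim to
match.

\item
Herbster and Lever~\cite{HL09} use $p$-seminorms to combine edge
connectivity with a logarithmic dependence on a diameter, at the
expense of squaring the cut size.  If every vertex has $k$
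edge-disjoint paths of length at most $D$ to a root,
Theorem~\ref{thm:routing} with $\kappa_e=1/k$ and $p_e=1/D$ gives the
linear bound $O((\Phi/k)\log(2D))$.  The algorithms
of~\cite{CGV09,HPG15} are optimal on trees, and~\cite{HPG15} also has
a per-cluster bound on general graphs.  Those guarantees have a
different form, and we do not claim to subsume them.

\item
The square grid separates our results from all the bounds in the first
three items.  There $R_e=\Theta(1)$ and $R_G=\Theta(\log n)$, and for
$\Phi=\Theta(\sqrt n)$ each of those bounds has order $\Phi\log n$.
Theorem~\ref{thm:mistakes} gives $O(\Phi\log\log n)$, and
Theorem~\ref{thm:chains} gives $O(\Phi)$.
\end{itemize}

\section{Open questions and discussions}

Our tight bound uses split or randomized routes.  This is enough for
deterministic prediction, but it leaves a gap for the routing problem
itself.  When $R_G$ is constant, Corollary~\ref{cor:single} gives
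deterministic single-path congestion $O(\log n/\log\log n)$, and we do
not know whether a constant is possible.

We also do not know whether the factor $\log\log n$ in
Theorem~\ref{thm:chains} can be avoided by another routing algorithm.
Its lower bound comes from prediction.  So on every graph the best
splittable congestion is within $O(\log\log n)$ of the best number of
mistakes per cut edge.  Are the two always within a constant factor?

Finally, hypotheses similar to ours occur in percolation.  Easo,
Severo, and Tassion~\cite{EST24} show that a uniformly bounded
resistance to infinity implies a nontrivial phase transition.
Hartarsky, Severo, and Teixeira~\cite{HST26} derive percolation from
weighted isoperimetric inequalities, following the recent solution of
the unweighted case.  Our proofs do not use these results.  It would
be interesting to know whether a routing algorithm can be obtained
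directly from percolation.

\end{document}
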